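# Amplify-and-forward achieves the secrecy capacity of a class of Gaussian orthogonal relay eavesdropper channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian relay eavesdropper channel with orthogonal components is studied when the source-relay link is present but too weak for full cooperation. Let $s$ be the signal-to-noise ratio of this link. Under an explicit weak-link condition, the multi-antenna outer bound is shown to remain valid when the correlation of the two transmitted signals is limited to $\sqrt{s/(1+s)}$. For an eavesdropper that does not overhear the link, a refined bound gives the secrecy capacity of an explicit class of channels that contains an open set of gains and powers. The optimal relay only scales and inverts what it receives. On this class, every relay that acts only on decoded information is strictly suboptimal, and the noisy link is strictly better than a noiseless link of the same capacity. Finally, on a hypersurface of gains where Gaussian jamming is optimal for a deaf relay, the secrecy capacity is shown to grow as $\sqrt s$, with an exact coefficient. For these gains the link helps however well the eavesdropper overhears it, provided that the noises at the relay and the eavesdropper are independent.

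## I. Introduction

A relay in a wireless network can protect a message as well as carry it. The limits of confidential communication without a relay were found by Wyner [1] and by Csiszár and Körner [2], and for Gaussian noise by Leung-Yan-Cheong and Hellman [3]. Lai and El Gamal [4] showed that a relay can raise these limits, even by sending codewords unrelated to the message.

Aggarwal, Sankar, Calderbank and Poor [5] studied the model in which the source reaches the relay on one channel, while the source and relay reach the destination on a second, orthogonal channel. They bounded the Gaussian secrecy capacity by that of a two-antenna transmitter and considered two extreme sub-classes. In the *clustered* sub-class the relay can decode the whole codeword, and partial decode-and-forward (PDF) meets the bound if the source-relay link is not overheard. In the *deaf* sub-class the link is absent.

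The deaf relay has been studied extensively as the wiretap channel with a helper. Known results include Gaussian jamming [6], Sato-type outer bounds [7], and structured codes and their degrees of freedom [8]–[10]. Structured codes give rates that grow without bound in the power, so the optimality of noise forwarding stated in [5, Theorem 7] cannot hold in general, and we do not use it. For relays fed by noiseless links of finite rate, see [11], [12].

In this paper, we ask what a relay should do between the two extremes, when it hears the source but not well enough to be clustered with it. Without an eavesdropper, El Gamal and Zahedi [13] showed that it should decode a part of the message, so that the link matters only through its capacity. We show that secrecy changes the answer.

We first develop a two-antenna outer bound that accounts for a weak link. We then refine it to obtain the secrecy capacity of a class of channels with nonempty interior, when the link is not overheard. On this class, memoryless amplify-and-forward (AF) is optimal and decoding is not. The relay's inverted copy of the codeword partly cancels the source at the eavesdropper, and the forwarded link noise acts as a jamming signal. We also find the exact first-order value of a nearly deaf relay for a hypersurface of gains, whether or not the link is overheard. We know of no earlier capacity result for this model in which the relay must use its link without decoding.

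The AF scheme itself is not new. It has been used to obtain secrecy rates [14], and subtracting a scaled observation is a classical jamming strategy [15]. Our contribution is the converse, which builds on four known ideas:

- the correlated-noise bound for wiretap channels [7], [16];
- Ozarow's auxiliary variable [17], applied to diamond networks in [18], [19] and to a degraded diamond-wiretap channel in [11];
- the insertion of an auxiliary receiver [20];
- Costa's entropy power inequality [21].

Section II describes the model. Section III gives the outer and inner bounds. Section IV contains the capacity results and examples, and Section V concludes. The longer proofs are in the appendices.

## II. Channel Model and Preliminaries

### A. Gaussian Model

We use the real Gaussian model of [5], with the transmit powers absorbed into the gains. The source sends $X_R$ and $X_D$, and the relay sends $X_2$. The relay and the destination receive

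$$Y_1=\sqrt s\,X_R+Z_1,\qquad Y=h_1X_D+h_2X_2+Z, \tag{1}$$

and the eavesdropper receives

$$Y_{2,1}=\sqrt{s_e}\,X_R+Z_{2,1},\qquad Y_{2,2}=g_1X_D+g_2X_2+Z_{2,2}. \tag{2}$$

The four noises are standard Gaussian, mutually independent and independent over time. Each input has expected average power at most one. In the notation of [5],

$$s=h_{s,r}^2P_R,\qquad s_e=h_{s,e,1}^2P_R,$$

$$\mathbf h=(h_{s,d}\sqrt{P_D},\ h_{r,d}\sqrt{P_2})^T,\qquad \mathbf g=(h_{s,e,2}\sqrt{P_D},\ h_{r,e}\sqrt{P_2})^T.$$

As in [5], *Case 2* means $s_e=0$ and *Case 3* means $s_e>0$. Case 1, in which $\mathbf g=0$, is not treated here.

The source maps a uniform message $W$ of rate $R$ and private randomness to $(X_R^n,X_D^n)$. The relay's input at time $i$ depends on $Y_1^{i-1}$ and on independent private randomness. A rate is achievable if the destination's error probability and $\frac1nI(W;Y_{2,1}^n,Y_{2,2}^n)$ both tend to zero. The secrecy capacity $C_s$ is the supremum of achievable rates. Our inner bound uses a deterministic relay, so the capacity results also hold without relay randomness.

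**Definition 1.** Let $A$ collect all variables at the source. A sequence of codes has a *decoding relay* if there is a finite-valued function $M$ of $Y_1^n$, with $H(M|A)=o(n)$, such that $X_2^n$ is a function of $M$ and the relay's private randomness.

By Fano's inequality, PDF has a decoding relay. So do noise forwarding, any jamming that ignores the link, and their combinations with PDF.

### B. Notation and Known Results

Logarithms are to base 2, $C(x)=\frac12\log(1+x)$, and $\mathsf h(\cdot)$ is differential entropy. We write $Y_e=Y_{2,2}$, $Z_e=Z_{2,2}$, and

$$\rho=\sqrt{\frac{s}{1+s}},\qquad \beta=\sqrt{s(1+s)},\qquad \mathbf K_c=\begin{pmatrix}1&c\\ c&1\end{pmatrix}.$$

Thus $1-\rho^2=1/(1+s)$ and $\rho\beta=s$. In converse arguments all signals are $n$-vectors, and we omit the superscript $n$.

For positive definite $\mathbf K$, let $\lambda(\mathbf K)$ be the largest $\lambda$ for which some $\mathbf u$ satisfies

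$$(\mathbf K^{-1}+\mathbf h\mathbf h^T)\mathbf u=\lambda(\mathbf K^{-1}+\mathbf g\mathbf g^T)\mathbf u,\qquad \mathbf u^T\mathbf K^{-1}\mathbf u=1. \tag{3}$$

When $\lambda(\mathbf K)>1$, the secrecy capacity of the two-antenna channel under the covariance constraint $\mathbf K$ is $\frac12\log\lambda(\mathbf K)$ [22], [23]. The outer bound of [5, Theorem 5] allows every correlation between the antennas.

**Proposition 1** (Costa [21])**.** Let $U\in\mathbb R^n$ have finite second moment, and let $N$ be an independent standard Gaussian vector. Then $2^{\frac2n\mathsf h(U+\sqrt v\,N)}$ is concave in $v>0$.

## III. Outer and Inner Bounds

Fix a code. We may assume that $X_D$ and $X_2$ have zero mean, since subtracting their means saves power and only shifts the outputs by known vectors. Let $B=(Y_1,X_2)$. The relay learns about the source only through the link, so

$$I(A;B)\le nC(s). \tag{4}$$

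Let $c=\frac1n\mathbb E\langle X_D,X_2\rangle\in[-1,1]$, and let $N$ be a fresh standard Gaussian vector. For $\mathbf v\in\mathbb R^2$ and $\xi\ge0$, define the effective signal-to-noise ratios $x(\mathbf v)$ and $y(\xi)$ by

$$nC(x(\mathbf v))=I(A,B;\,v_1X_D+v_2X_2+N),\qquad nC(y(\xi))=I(X_2;\sqrt\xi X_2+N\mid A).$$

The following two lemmas are proved in Appendix A.

**Lemma 1.** Every code satisfies the following.

1. $x(\mathbf v)\le\mathbf v^T\mathbf K_c\mathbf v$ and $y(\xi)\le\xi(1-c^2)$.
2. The functions $\xi\mapsto x(\sqrt\xi\,\mathbf v)$ and $y$ are concave and vanish at zero. In particular, $x(\sqrt\xi\,\mathbf v)\ge\xi\,x(\mathbf v)$ for $\xi\le1$.
3. $1+x(\mathbf v)\le(1+s)\big(1+v_1^2(1-c^2)\big)\big(1+y(v_2^2)\big)$.

A weak link does not limit $c$, because one shared bit is enough to make $c=1$. The next lemma shows that correlation beyond $\rho$ nevertheless adds no information at a sufficiently strong receiver.

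**Lemma 2.** If $|v_1v_2|\ge\beta$, then every code satisfies

$$x(\mathbf v)\le v_1^2+v_2^2+2\rho|v_1v_2|.$$

This leads to the following outer bound.

**Theorem 1.** Let $\sigma\in\{-1,1\}$ and $\mathbf K=\mathbf K_{\sigma\rho}$, and suppose that $\lambda=\lambda(\mathbf K)>1$. With $\mathbf u$ as in (3), put

$$\mathbf w=\sqrt{\frac{\lambda-1}{1+\lambda(\mathbf g^T\mathbf u)^2}}\ \mathbf K^{-1}\mathbf u.$$

If $\sigma w_1w_2\ge\beta$, then in Cases 2 and 3

$$C_s\le\tfrac12\log\lambda(\mathbf K_{\sigma\rho}). \tag{5}$$

*Proof.* Lemma 2 is applied to the part of the destination's signal that the eavesdropper cannot linearly predict. See Appendix B. ∎

**Remark 1.** For almost all $(\mathbf h,\mathbf g)$, we have $\lambda(\mathbf K_0)>1$ and the corresponding eigenvector has two nonzero entries. This eigenvalue is simple, so $w_1w_2$ has a nonzero limit as $s\to0$, whereas $\beta\to0$. For such gains, Theorem 1 applies to all sufficiently weak links.

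For the inner bound, define

$$a=h_1-\rho h_2,\quad b=\frac{h_2}{\sqrt{1+s}},\quad a_e=g_1-\rho g_2,\quad b_e=\frac{g_2}{\sqrt{1+s}},$$

$$\Gamma_d=\frac{a^2}{1+b^2},\qquad \Gamma_e=\frac{a_e^2}{1+b_e^2}.$$

**Theorem 2.** In Cases 2 and 3, amplify-and-forward gives

$$C_s\ge C(\Gamma_d)-C(\Gamma_e+s_e). \tag{6}$$

*Proof.* Let $S_1,\dots,S_n$ be a unit-power codeword. Over $n+1$ channel uses, set

$$X_R[i]=S_i,\qquad X_D[i+1]=S_i,\qquad X_2[i+1]=-\frac{Y_1[i]}{\sqrt{1+s}}.$$

All power constraints hold. The destination receives $aS_i-bZ_1[i]+Z[i+1]$. The eavesdropper receives $a_eS_i-b_eZ_1[i]+Z_e[i+1]$ and $\sqrt{s_e}S_i+Z_{2,1}[i]$, whose noises are independent of each other. This is a Gaussian wiretap channel with signal-to-noise ratios $\Gamma_d$ and $\Gamma_e+s_e$. Its secrecy capacity depends only on the two marginal channels, so (6) follows from [3]. ∎

## IV. Secrecy Capacity

### A. A Class for Which Amplify-and-Forward Is Optimal

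**Definition 2.** A channel with $s>0$ and positive $h_1,h_2,g_1,g_2$ belongs to the class $\mathcal A$ if it satisfies (A1)–(A3) below.

**(A1)** The gains satisfy

$$\frac{h_1}{h_2}>\frac{g_1}{g_2}>\rho\qquad\text{and}\qquad \omega:=\frac{a_eb_e}{1+b_e^2}\le\frac{ab}{1+b^2}.$$

Under (A1), let $\eta\in(0,1]$ solve $\eta ab/(1+\eta b^2)=\omega$, and put

$$\gamma=\sqrt{\omega\Big(\frac ab-\frac{a_e}{b_e}\Big)},\quad \alpha=\frac{\gamma a_e}{1+a_e^2+b_e^2},\quad q_1=\frac{\gamma-\alpha g_1}{\sqrt{1+\alpha^2}},\quad q_2=\frac{\alpha g_2}{\sqrt{1+\alpha^2}}.$$

**(A2)** $q_1q_2\ge\beta$.

Under (A2), put $\tau=\beta/(q_1q_2)\in(0,1]$, $t_i=\sqrt\tau\,q_i$, and

$$p(r)=q_1^2+q_2^2+2rq_1q_2,\qquad m(r)=h_1^2+h_2^2-2rh_1h_2.$$

**(A3)** Either $\eta=1$, in which case we put $\theta=0$, or else $t_2>h_2$ and, with $\theta=(1-\eta)h_2^2/(t_2^2-\eta h_2^2)$,

$$
\begin{aligned}
\frac{q_1q_2}{1+p(\rho)}\ \ge\ &\frac{(1-\eta)h_1h_2}{(1+m(\rho))(1+\eta m(\rho))}\\
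&+\theta\beta\,\frac{1+s+t_2^2}{1+s+h_2^2}\left[\frac1{1+\tau p(\rho)}+\frac{t_1^2}{1+s+t_1^2}+\frac{\eta b^2}{1+\eta b^2}\right].
\end{aligned}\tag{7}
$$

Condition (A1) requires, in particular, that the relay be relatively stronger at the eavesdropper than at the destination, but too weak to null the source there by AF. Condition (A2) limits the strength of the link. Condition (A3) limits how well the destination hears the relay. When $t_2>h_2$, the right side of (7) vanishes as $\eta\to1$. Example 1 shows that $\mathcal A$ has nonempty interior in the five parameters $(s,\mathbf h,\mathbf g)$.

Our main result is the following.

**Theorem 3.** For every channel in $\mathcal A$, the secrecy capacity in Case 2 is achieved by amplify-and-forward and equals

$$C_s=C\!\left(\frac{(h_1\sqrt{1+s}-h_2\sqrt s)^2}{1+s+h_2^2}\right)-C\!\left(\frac{(g_1\sqrt{1+s}-g_2\sqrt s)^2}{1+s+g_2^2}\right). \tag{8}$$

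In Case 3, the right side of (8) is an outer bound, and it exceeds the AF rate (6) by $C(s_e/(1+\Gamma_e))$.

*Proof.* The right side of (8) is $C(\Gamma_d)-C(\Gamma_e)$, so Theorem 2 gives achievability and the stated gap. The converse is in Appendix C. ∎

The same converse shows that decoding cannot reach this rate.

**Theorem 4.** For every channel in $\mathcal A$, the supremum of the rates achievable in Case 2 with a decoding relay is strictly smaller than $C_s$.

*Proof.* See Appendix D. ∎

**Remark 2.** The proofs of these two converses use the link only through (4). Hence, on $\mathcal A$, no one-way memoryless link of capacity $C(s)$ gives a higher secrecy rate than (8). A noiseless link of rate $C(s)$ gives a strictly lower one, since its content can serve as $M$ in Definition 1.

### B. Nearly Deaf Relays

We next determine how the secrecy capacity departs from its value at $s=0$, for a hypersurface of gains.

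**Theorem 5.** Fix positive gains with

$$h_2<g_2,\qquad \frac{h_1h_2}{1+h_2^2}=\frac{g_1g_2}{1+g_2^2}, \tag{9}$$

and put

$$R_0=C\Big(\frac{h_1^2}{1+h_2^2}\Big)-C\Big(\frac{g_1^2}{1+g_2^2}\Big),\qquad k=\frac{g_1g_2}{1+\|\mathbf g\|^2}-\frac{h_1h_2}{1+\|\mathbf h\|^2}.$$

Then $k>0$, the secrecy capacity at $s=0$ is $R_0$, and in Cases 2 and 3

$$C_s=R_0+\frac{k}{\ln2}\sqrt s+O(s+s_e)\qquad\text{as }s,s_e\to0. \tag{10}$$

Moreover, $C_s>R_0$ for every $s>0$ and every finite $s_e$.

*Proof.* See Appendix E. ∎

**Remark 3.** When $s_e\ge s$, the link by itself has zero secrecy capacity, yet for the gains (9) it increases $C_s$. This relies on the independence of $Z_1$ and $Z_{2,1}$. It contrasts with the result of He and Yener [24] that the relay is useless when the eavesdropper is located at the relay.

### C. Illustration of Results

**Example 1.** Let $s=9/16$, $\mathbf h=(4,\,0.4)^T$ and $\mathbf g=(2.5,\,2.5)^T$. Then

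$$\rho=\tfrac35,\quad \beta=\tfrac{15}{16},\quad (a,b)=(3.76,\,0.32),\quad (a_e,b_e)=(1,2).$$

Condition (A1) holds because $10>1>\rho$ and $\omega=0.4<ab/(1+b^2)\approx1.09$. We find $\eta\approx0.344$, $\gamma^2=9/2$, $\alpha^2=1/8$ and $(q_1,q_2)=(7/6,\,5/6)$. Condition (A2) holds because $35/36>15/16$.

For (A3), we have $t_1^2=21/16$, $t_2^2=75/112>h_2^2$ and $\theta\approx0.171$. The left and right sides of (7) are approximately $0.230$ and $0.164$. All the inequalities are strict, so $\mathcal A$ contains a neighborhood of this channel. The rates in Case 2 are as follows.

| Quantity | Bits per channel use |
|---|---|
| Secrecy capacity with a silent relay | 0.615 |
| Outer bound for a deaf relay, $\frac12\log\lambda(\mathbf K_0)$ | 1.510 |
| **Secrecy capacity (8)** | **1.763** |
| Full-cooperation outer bound of [5] | 1.903 |

**Example 2.** The gains $\mathbf h=(2,\,0.5)^T$ and $\mathbf g=(2,\,2)^T$ satisfy (9), with $R_0=\frac12\log\frac73\approx0.6112$ and $k=16/63$. Let $s=0.01$ and $s_e=0.04$, so that the eavesdropper hears the link 6 dB better than the relay does. Theorem 2 gives the rate $0.6286$. The improvement over the best deaf relay is more than twice the link's capacity $C(s)\approx0.0072$.

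## V. Conclusions

We have studied the Gaussian orthogonal relay eavesdropper channel between its deaf and clustered extremes. When the source-relay link is not overheard, we have found the secrecy capacity of a class with nonempty interior. On this class, amplify-and-forward is optimal and decoding relays are strictly suboptimal. On a hypersurface of gains, we have also found the exact square-root growth of the secrecy capacity in the link's signal-to-noise ratio.

The conditions defining $\mathcal A$ are sufficient, and we do not claim that they are necessary. The secrecy capacity for general gains remains open, as does its exact value on $\mathcal A$ when the link is overheard.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1, part 1.* The covariance of $(X_D,X_2)$, averaged over time, is at most $\mathbf K_c$ in the positive semidefinite order. The Gaussian maximum-entropy bound then gives the first inequality. Next,

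$$\tfrac1n\mathbb E\|X_2-cX_D\|^2\le1-c^2,\qquad \tfrac1n\mathbb E\|X_D-cX_2\|^2\le1-c^2. \tag{11}$$

Given $A$, we may subtract $c\sqrt\xi X_D$ from $\sqrt\xi X_2+N$. The maximum-entropy bound and (11) give the second inequality.

*Part 2.* For $U$ with finite second moment,

$$2^{\frac2nI(U;\sqrt\xi U+N)}=\frac{\xi}{2\pi e}\,2^{\frac2n\mathsf h(U+\xi^{-1/2}N)}.$$

If $f$ is concave on $(0,\infty)$, so is $\xi f(1/\xi)$. By Proposition 1, the left side is therefore concave in $\xi$, and it tends to $1$ as $\xi\to0$. Taking $U=v_1X_D+v_2X_2$ proves the claim for $x$.

Applying the same fact to the conditional law of $X_2$ given $A$ yields $1+y(\xi)=\exp\mathbb E\ln f_A(\xi)$, where each $f_A$ is positive and concave. The geometric mean $f\mapsto\exp\mathbb E\ln f$ is increasing and concave, so $y$ is concave.

*Part 3.* Let $T=v_1X_D+v_2X_2+N$. Then

$$I(A,B;T)=I(A;T)+I(B;T|A)\le I(A;B)+I(A;T|B)+I(B;T|A).$$

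The first term on the right is at most $nC(s)$ by (4). The second is at most $nC(v_1^2(1-c^2))$ by (11). The third equals $nC(y(v_2^2))$. ∎

*Lemma 2.* If $|c|\le\rho$, the claim follows from part 1. This includes $s=0$, where the inputs are independent and $c=0$.

Otherwise $s>0$ and $1-c^2\le1/(1+s)$. Put $\xi=\beta/|v_1v_2|\in(0,1]$ and $\mathbf z=\sqrt\xi\,\mathbf v$. Every $\mathbf z$ with $|z_1z_2|=\beta$ satisfies

$$(1+s)\Big(1+\frac{z_1^2}{1+s}\Big)\Big(1+\frac{z_2^2}{1+s}\Big)=1+2s+z_1^2+z_2^2. \tag{12}$$

Parts 2, 3 and 1 of Lemma 1 now give

$$1+\xi x(\mathbf v)\le1+x(\mathbf z)\le1+2s+\xi(v_1^2+v_2^2).$$

Since $s=\rho\beta=\xi\rho|v_1v_2|$, the claim follows. ∎

## Appendix B: Proof of Theorem 1

In both cases, Fano's inequality and the secrecy constraint give

$$nR\le I(W;Y)-I(W;Y_e)+o(n). \tag{13}$$

Put $d=\mathbf h^T\mathbf u$ and $f=\mathbf g^T\mathbf u$. From (3),

$$d\,\mathbf h-\lambda f\,\mathbf g=(\lambda-1)\mathbf K^{-1}\mathbf u,\qquad 1+d^2=\lambda(1+f^2).$$

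Since $\lambda>1$, we have $|f|<|d|$. The number $\phi=f/d$ satisfies $1-\phi^2=(\lambda-1)(1+f^2)/d^2$.

The right side of (13) is unchanged if $Z$ and $Z_e$ are given correlation $\phi$ in each coordinate. The noise $Z-\lambda\phi Z_e$ then has variance

$$\nu=1-\phi^2+(\lambda-1)^2\phi^2=\frac{(\lambda-1)(1+\lambda f^2)}{d^2},$$

and $\mathbf h-\lambda\phi\,\mathbf g=\pm\sqrt\nu\,\mathbf w$. Consequently,

$$
\begin{aligned}
I(W;Y)-I(W;Y_e)&\le I(A,B;Y|Y_e)\\
&\le\mathsf h(Y-\lambda\phi Y_e)-\mathsf h(Z|Z_e)=\frac n2\log\frac{\nu(1+x(\mathbf w))}{1-\phi^2}.
\end{aligned}
$$

Since $\sigma w_1w_2\ge\beta$, Lemma 2 gives

$$x(\mathbf w)\le\mathbf w^T\mathbf K\mathbf w=\frac{\lambda-1}{1+\lambda f^2}.$$

Hence $\nu(1+x(\mathbf w))\le\lambda(\lambda-1)(1+f^2)/d^2=\lambda(1-\phi^2)$, which proves (5). ∎

## Appendix C: Converse for Theorem 3

We place an auxiliary receiver between the destination and the eavesdropper. A structured relay signal can increase the destination's advantage over this receiver. We show that it then reduces this receiver's advantage over the eavesdropper by at least as much.

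Write $r=-c$ and $x_q=x\big((q_1,-q_2)^T\big)$.

### A. The Auxiliary Receiver

The definitions of $\eta$ and $\omega$ give

$$\frac ab=\omega\Big(1+\frac1{\eta b^2}\Big),\qquad \frac{a_e}{b_e}=\omega\Big(1+\frac1{b_e^2}\Big).$$

By (A1), $a/b>a_e/b_e$. Hence $\kappa:=\sqrt\eta\,b/b_e=\sqrt\eta\,h_2/g_2$ lies in $(0,1)$, and $\gamma^2=\omega^2(1-\kappa^2)/(\eta b^2)$. It follows that

$$\sqrt{1-\kappa^2}\,\gamma=\sqrt\eta\,b\Big(\frac ab-\frac{a_e}{b_e}\Big)=\sqrt\eta\,a-\kappa a_e=\sqrt\eta\,h_1-\kappa g_1.$$

Let $G=\gamma X_D+N_G$, with $N_G$ a fresh standard Gaussian vector. Then

$$Y':=\kappa Y_e+\sqrt{1-\kappa^2}\,G=\sqrt\eta\,(h_1X_D+h_2X_2)+N', \tag{14}$$

where $N'$ is standard Gaussian and independent of $(A,B)$.

Since $Y'$ is a function of $(Y_e,G)$,

$$
\begin{aligned}
I(W;Y')-I(W;Y_e)&\le I(W;G|Y_e)\\
&\le\mathsf h(G-\alpha Y_e)-\mathsf h(N_G)=\frac n2\log\big[(1+\alpha^2)(1+x_q)\big].
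\end{aligned}\tag{15}
$$

By (14), $Y'$ is also stochastically degraded with respect to $Y$. Thus $I(A;Y|W)\ge I(A;Y'|W)$, and

$$
\begin{aligned}
I(W;Y)-I(W;Y')&\le I(A;Y)-I(A;Y')\\
&=\frac n2\log\left[\frac{1+x(\mathbf h)}{1+x(\sqrt\eta\,\mathbf h)}\cdot\frac{1+y(\eta h_2^2)}{1+y(h_2^2)}\right].
\end{aligned}\tag{16}
$$

The equality uses $I(A;Y)=I(A,B;Y)-I(B;Y|A)$, and the same identity for $Y'$.

### B. Reduction to Two Parameters

Parts 2 and 1 of Lemma 1 bound the first ratio in (16):

$$\frac{1+x(\mathbf h)}{1+x(\sqrt\eta\,\mathbf h)}\le\frac{1+x(\mathbf h)}{1+\eta x(\mathbf h)}\le\frac{1+m(r)}{1+\eta m(r)}. \tag{17}$$

By (A3), $0\le\theta<1$ and $h_2^2=(1-\theta)\eta h_2^2+\theta t_2^2$. Concavity of $y$ gives

$$1+y(h_2^2)\ge(1-\theta)\big(1+y(\eta h_2^2)\big)+\theta\big(1+y(t_2^2)\big).$$

Parts 2 and 3 of Lemma 1, applied to $(t_1,-t_2)^T$, give

$$1+\tau x_q\le(1+s)\big(1+t_1^2(1-r^2)\big)\big(1+y(t_2^2)\big).$$

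Combining these with $y(\eta h_2^2)\le\eta h_2^2(1-r^2)$, we obtain

$$\frac{1+y(h_2^2)}{1+y(\eta h_2^2)}\ge1-\theta+\theta\,\frac{1+\tau x_q}{L(r)}, \tag{18}$$

where

$$L(r)=(1+s)\big(1+t_1^2(1-r^2)\big)\big(1+\eta h_2^2(1-r^2)\big).$$

Substituting (15)–(18) into (13) yields

$$R\le\frac12\log\frac{1+\alpha^2}{\Psi(r,x_q)}+o(1), \tag{19}$$

where

$$\Psi(r,x)=\left[\eta+\frac{1-\eta}{1+m(r)}\right]\left[\frac{1-\theta}{1+x}+\frac{\theta}{L(r)}\Big(\tau+\frac{1-\tau}{1+x}\Big)\right].$$

By part 1 of Lemma 1, and by Lemma 2 with (A2),

$$-1\le r\le1,\qquad 0\le x_q\le p(\min\{r,\rho\}). \tag{20}$$

### C. Minimization of $\Psi$

Let $\psi(r)=\Psi(r,p(r))$. We claim that on the set (20),

$$\Psi(r,x_q)\ge\psi(\rho),\quad\text{with equality only if } r\ge\rho\text{ and }x_q=p(\rho). \tag{21}$$

Note that $\Psi$ is strictly decreasing in $x$, because $\theta<1$ and $\tau\le1$.

If $r\ge\rho$, then $m(r)\le m(\rho)$ and $L(r)\le L(\rho)$. Hence $\Psi(r,x_q)\ge\Psi(\rho,x_q)\ge\psi(\rho)$, and the last inequality is strict unless $x_q=p(\rho)$.

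If $r<\rho$, then $\Psi(r,x_q)\ge\psi(r)$, and it remains to show that $\psi(r)>\psi(\rho)$. On $[-1,1]$, the functions $1+m$ and $1+p$ are positive and affine, and $L$ is a product of positive concave functions. Their reciprocals are therefore log-convex, and $1/(1+p)$ is strictly so. Log-convexity is preserved by products and nonnegative linear combinations. Thus $\psi$ is the sum of a strictly log-convex term, the one with coefficient $1-\theta$, and a convex term. In particular, $\psi$ is strictly convex, and it suffices to check that $\psi'(\rho)\le0$.

Write

$$\psi=\frac{1+\eta m}{1+m}\cdot\frac1{1+p}\cdot\left[1-\theta+\theta\,\frac{1+\tau p}{L}\right]. \tag{22}$$

Since $t_1t_2=\beta$, we have $1+\tau p(\rho)=1+2s+t_1^2+t_2^2$. Identity (12) then gives

$$\frac{1+\tau p(\rho)}{L(\rho)}=\frac{1+s+t_2^2}{1+s+\eta h_2^2}.$$

At $r=\rho$, the bracket in (22) therefore equals

$$\frac{1+s+h_2^2}{1+s+\eta h_2^2}=\frac{1+b^2}{1+\eta b^2}. \tag{23}$$

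We also have $m'=-2h_1h_2$, $p'=2q_1q_2$, $\tau p'=2\beta$, and

$$-\frac{L'(\rho)}{L(\rho)}=2\beta\left[\frac{t_1^2}{1+s+t_1^2}+\frac{\eta b^2}{1+\eta b^2}\right].$$

Differentiating (22) shows that $\frac12(\ln\psi)'(\rho)$ is the right side of (7) minus its left side. This is nonpositive by (A3); when $\eta=1$, the right side is zero. This proves (21).

### D. Value of the Bound

By the definitions of $q_1$, $q_2$ and $\alpha$,

$$(1+\alpha^2)(1+p(\rho))=1+(\gamma-\alpha a_e)^2+\alpha^2(1+b_e^2)=\frac{1+\Gamma_e+\gamma^2}{1+\Gamma_e}. \tag{24}$$

Moreover, $\Gamma_e=\omega a_e/b_e$ and $m(\rho)=a^2+b^2$, so

$$1+\Gamma_e+\gamma^2=1+\frac{\omega a}{b}=\frac{1+\eta m(\rho)}{1+\eta b^2}.$$

Together with (22)–(24), this gives

$$\frac{1+\alpha^2}{\psi(\rho)}=\frac{1+m(\rho)}{(1+b^2)(1+\Gamma_e)}=\frac{1+\Gamma_d}{1+\Gamma_e}.$$

By (19) and (21), every achievable rate in Cases 2 and 3 is at most $C(\Gamma_d)-C(\Gamma_e)$. ∎

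## Appendix D: Proof of Theorem 4

Keep the notation of Appendix C. Let $T=t_1X_D-t_2X_2+N$, and let $M$ be as in Definition 1. Since $M$ is a function of $B$,

$$I(A,B;T)\le H(M)+I(A,B;T|M).$$

By (4), $H(M)=I(M;A)+H(M|A)\le nC(s)+o(n)$.

Given $M$, the inputs $X_D$ and $X_2$ are independent. Hence $\mathbb E[X_D|M]=\mathbb E[X_D|M,X_2]$, and (11) gives

$$\tfrac1n\mathbb E\big\|X_D-\mathbb E[X_D|M]\big\|^2\le1-r^2.$$

The same bound holds for $X_2$, and the two estimation errors are uncorrelated. Therefore

$$I(A,B;T|M)\le nC\big((t_1^2+t_2^2)(1-r^2)\big).$$

By part 2 of Lemma 1, every limit point of $(r,x_q)$ along the sequence of codes satisfies (20) and

$$1+\tau x_q\le(1+s)\big(1+(t_1^2+t_2^2)(1-r^2)\big). \tag{25}$$

If $r\ge\rho$ and $x_q=p(\rho)$, then (25) implies

$$1+2s+t_1^2+t_2^2\le1+s+t_1^2+t_2^2,$$

which is false because $s>0$. By (21), the continuous function $\Psi$ exceeds $\psi(\rho)$ everywhere on the compact set defined by (20) and (25). Its minimum over that set therefore also exceeds $\psi(\rho)$. Substituting this minimum into (19) bounds all rates achievable with a decoding relay by a constant smaller than (8). ∎

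## Appendix E: Proof of Theorem 5

In this appendix, $\omega,\gamma,\alpha,q_1,q_2,\Gamma_d$ and $\Gamma_e$ denote their values at $s=0$. By (9), condition (A1) holds there with $\eta=1$, since

$$\frac{h_1}{h_2}=\omega\Big(1+\frac1{h_2^2}\Big)>\omega\Big(1+\frac1{g_2^2}\Big)=\frac{g_1}{g_2}.$$

Direct substitution gives

$$\gamma^2=\Gamma_d-\Gamma_e>0,\qquad \gamma-\alpha g_1=\frac{\gamma}{1+\Gamma_e},\qquad \alpha g_2=\frac{\gamma\omega}{1+\Gamma_e}.$$

It follows that $q_1q_2>0$ and

$$k=\frac{\omega}{1+\Gamma_e}-\frac{\omega}{1+\Gamma_d}=\frac{\omega\gamma^2}{(1+\Gamma_d)(1+\Gamma_e)}>0.$$

With these fixed parameters, identity (14) involves only $\mathbf h$ and $\mathbf g$. Hence (15) holds for every $s$ and $s_e$, and $I(W;Y')=I(W;Y)$. Whenever $\beta\le q_1q_2$, combining (13), (15), Lemma 2 and the $s=0$ case of (24) gives

$$2^{2C_s}\le(1+\alpha^2)(1+q_1^2+q_2^2+2\rho q_1q_2)=\frac{1+\Gamma_d}{1+\Gamma_e}+\frac{2\rho\omega\gamma^2}{(1+\Gamma_e)^2}.$$

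Equivalently,

$$C_s\le R_0+C(2k\rho). \tag{26}$$

In the other direction, Theorem 2 and $C(u+v)\le C(u)+C(v)$ give

$$C_s\ge\frac12\log\frac{1+\|\mathbf h\|^2-2\rho h_1h_2}{1+\|\mathbf g\|^2-2\rho g_1g_2}+\frac12\log\frac{1+(1-\rho^2)g_2^2}{1+(1-\rho^2)h_2^2}-C(s_e). \tag{27}$$

The right side is $R_0+k\rho/\ln2+O(\rho^2+s_e)$. Since $\rho=\sqrt s+O(s^{3/2})$, (26) and (27) prove (10). At $s=0$ the source may set $X_R=0$, which removes the last term of (27), so $C_s=R_0$.

Finally, fix $s>0$ and $s_e<\infty$. By using a fraction $\varepsilon$ of its power on the link, the source replaces $(s,s_e)$ by $(\varepsilon s,\varepsilon s_e)$. Then (27) gives

$$C_s\ge R_0+\frac{k\sqrt{\varepsilon s}}{\ln2}-O(\varepsilon),$$

which exceeds $R_0$ for small $\varepsilon>0$. ∎
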